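# The Query Complexity of Quantum Perceptrons on Amplitude-Encoded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiebe, Kapoor and Svore train a perceptron on $N$ examples with margin $\gamma$ using $\tilde O(\sqrt N/\gamma^2)$ quantum queries. They store examples as bit strings, since the uncertainty principle makes amplitude-encoded examples hard to classify. We show that their bound is, up to logarithms, the exact query complexity in the model that they set aside. Suppose that the examples are real unit vectors, accessible only through a controlled state preparation unitary and its inverse. Finding a linear combination of the examples that separates them takes $\Omega(\sqrt N/\gamma^2)$ queries for all $N\ge4$ and $\gamma\le1/8$, once the dimension is at least $\min\{N,\gamma^{-2}\}$. Conversely, $\tilde O(\sqrt N/\gamma^2)$ queries suffice in every dimension. For $N\ge\gamma^{-2}$, both bounds also hold for writing out a weight vector explicitly. We count queries, not gates.

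## I. Introduction

The cost of a quantum learning algorithm depends on how its data are presented. A vector can be written as a string of bits, or it can be stored in the amplitudes of a state. In the second case inner products can only be estimated, but the feature space may be exponentially large, as it is in quantum kernel methods.

Wiebe, Kapoor and Svore [1] chose bit strings for their online quantum perceptron, and gave the uncertainty principle as the reason. They proved an upper bound of $\tilde O(\sqrt N/\gamma^2)$ queries and a lower bound of $\Omega(\sqrt N)$. Their further claim of a $1/\sqrt\gamma$ scaling rests on a volume estimate that fails in high dimension [2], and we do not use it. For bit strings, the algorithm of Wang, Zhang and Li [3] gives $\tilde O(\sqrt N/\gamma^{5/3}+1/\gamma^{8/3})$ queries. With queries to single coordinates, Li, Chakrabarti and Wu [4] showed that the cost must grow with the dimension.

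For amplitude-encoded data, Gentinetta et al. [5] bounded the number of circuit runs needed to train a soft-margin classifier from sampled kernel values. The closest work to ours is that of Gil-Fuster et al. [6]. They showed that evaluating a trained model with coefficients $\alpha$ to accuracy $\varepsilon$ costs $\Theta(\|\alpha\|_1/\varepsilon)$ queries in the worst case. A perceptron can have $\|\alpha\|_1\approx\gamma^{-2}$, so using their routine inside the algorithm of [1] costs $\tilde O(\sqrt N/\gamma^4)$. We know of no earlier tight bound for training in this model.

We prove that the answer is $\tilde\Theta(\sqrt N/\gamma^2)$, under the conditions stated in the abstract. The lower bound uses two families of examples, one for each side of $N=\gamma^{-2}$. Together with [3], it confirms that amplitudes are more expensive than bit strings. When $N$ is a large enough power of $1/\gamma$, nearly the same lower bound holds for merely deciding separability. The upper bound shows that the guarantee of [1] nevertheless survives the change of encoding, with no dependence on the dimension.

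Section II fixes the model and recalls the adversary method. Section III proves the lower bounds and Section IV gives the algorithm. The lemmas are proved in the appendix.

## II. Background

### A. Perceptrons and Amplitude Encoding

Let $\phi_1,\dots,\phi_N\in\mathbb R^D$ be unit vectors with labels $y_j=\pm1$, and put $x_j=y_j\phi_j$. A vector $w$ is a *separator* if $w\cdot x_j>0$ for all $j$. Its margin is $\min_j w\cdot x_j/\|w\|$. The margin of the training set is the largest margin of any vector.

The data are given by
$$O=\sum_j|j\rangle\langle j|\otimes U_j,\qquad U_j|0\rangle=x_j,$$
where $U_j$ is an otherwise arbitrary unitary on $\mathbb C|0\rangle\oplus\mathbb C^D$. A query is a controlled application of $O$ or $O^\dagger$. Workspace and data-independent operations are free. Algorithms must succeed with probability at least $2/3$. The notation $\tilde O$ hides powers of $\log(2N/\gamma)$ and nothing that depends on $D$.

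A separator in *coefficient form* is a vector $\alpha\in\mathbb R^N$ such that $\sum_j\alpha_jx_j$ is a separator. This is what a kernel perceptron returns. A separator in *explicit form* is a list of its $D$ coordinates.

### B. The Adversary Method

For $F:\{\pm1\}^k\to\{0,1\}$, the quantity $\mathrm{ADV}^\pm(F)$ is the largest norm of a real symmetric matrix $A$ with two properties. First, $A_{ss'}=0$ whenever $F(s)=F(s')$. Second, for each $i$, keeping only the entries with $s_i\ne s'_i$ leaves a matrix of norm at most $1$. Parity has $\mathrm{ADV}^\pm=k$. In general $\mathrm{ADV}^\pm(F)$ equals the bounded-error quantum query complexity up to a constant factor [7, 8], so it is at least a constant times the approximate degree [9].

We use two forms of the adversary method for unitary oracles, which is due to Belovs [10] and to Belovs and Yolcu [11].

**Lemma 1.** *Let $(x^z_j)_{j\le N}$ be training sets indexed by a finite set, and let $F(z)\in\{0,1\}$. Let $\Gamma\neq0$ be real symmetric, with $\Gamma_{zz'}=0$ whenever $F(z)=F(z')$. Let $\Gamma_j$ be the block matrix whose $(z,z')$ block is the column vector $\Gamma_{zz'}(x_j^z-x_j^{z'})$. Computing $F$ requires $\Omega(\|\Gamma\|/\max_j\|\Gamma_j\|)$ queries.*

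For the converse, let $X,X'$ range over a class of oracles, with examples $x_j$ and $x'_j$. Suppose that $K(X,X')$ is a sum or integral of terms of the form
$$f(X)\,F(X')\cdot(x_j-x_j')\quad\text{or}\quad f(X')\,F(X)\cdot(x_j-x_j'),\tag{1}$$
where $f$ takes values in $\mathbb C$, $F$ takes values in $\mathbb C^D$, and the dot is bilinear. The *weight* of this representation at $X$ is the sum or integral of $|f(X)|^2+\|F(X)\|^2$.

**Lemma 2.** *Let $\psi_X$ be unit vectors. If $1-\langle\psi_X,\psi_{X'}\rangle$ has a representation of weight at most $\omega$ at every $X$, then $O(1+\omega)$ queries suffice to prepare $\psi_X$ within distance $1/20$.*

## III. Lower bounds for amplitude-encoded training

Let $e_0,e_1,\dots,e_k,f$ be orthonormal, and write $w_i=w\cdot e_i$. Each of our two families hides a string $s\in\{\pm1\}^k$ that a separator reveals.

The first family hides each bit in one slightly displaced example. It composes search problems, in the manner of the lower bounds for linear programming in [12]. Fix $m\ge1$ and $0<\eta\le1/4$ with $4k\eta^2\le1$, and let $p(t)=te_0+\sqrt{1-t^2}\,f$. An input consists of $s$ and positions $c\in[m]^k$. For $i\in[k]$, $\sigma=\pm1$ and $l\in[m]$, define
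$$x_{i,\sigma,l}=\frac{\sigma e_i+p(t)}{\sqrt2},\qquad t=\begin{cases}-\eta&\text{if }(\sigma,l)=(s_i,c_i),\\3\eta&\text{otherwise.}\end{cases}$$
Add the fixed example $x_*=-p(-\eta)$. Every separator then satisfies
$$s_iw_i>w\cdot x_*>0\qquad(i\in[k]).\tag{2}$$
For $1<\kappa\le2$, the vector
$$w^\kappa=e_0+\kappa\eta\sum_is_ie_i\tag{3}$$
has norm at most $\sqrt2$. Its inner product with every example is at least $(\kappa-1)\eta/\sqrt2$, so its margin is at least $(\kappa-1)\eta/2$.

The second family hides all the bits in a tiny shift common to all examples. This makes training resemble multivariate mean estimation [13]. Let $\gamma\le1/8$, $\varepsilon=4\gamma^2$ and $k\varepsilon\le1/4$. Put $h=\gamma e_0+\varepsilon\sum_is_ie_i$, so that $\|h\|^2\le2\gamma^2$. For $i\in[k]$ and $\sigma,\sigma'=\pm1$, define
$$x_{i,\sigma,\sigma'}=\frac\sigma2e_i+h+\sigma'\sqrt{\tfrac34-\|h\|^2-\sigma\varepsilon s_i}\;f.\tag{4}$$
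These are unit vectors, the square root exceeds $1/2$, and $e_0$ has margin $\gamma$.

**Theorem 1.** *Let $N\ge4$, $\gamma\le1/8$ and $D\ge\min\{N,\gamma^{-2}\}$. On training sets of margin at least $\gamma$, finding a separator in coefficient form requires $\Omega(\sqrt N/\gamma^2)$ queries. If $N\ge\gamma^{-2}$, the same holds for explicit form.*

The proof needs one lemma about the first family.

**Lemma 3.** *Computing $F(s)$ on the first family requires $\Omega(\mathrm{ADV}^\pm(F)\sqrt m/\eta)$ queries. This remains true if input-independent examples are added.*

*Proof of Theorem 1.* Suppose that $N\ge\gamma^{-2}$. Use the first family with
$$\eta=2\gamma,\qquad k=\lfloor1/(16\gamma^2)\rfloor,\qquad m=\lfloor(N-1)/(2k)\rfloor,$$
padded with copies of $x_*$. By (3) with $\kappa=2$, the margin is at least $\gamma$. By (2), an explicit separator reveals $s$. So does a separator in coefficient form, because $w_i=\sum_{\sigma,l}\sigma\alpha_{i,\sigma,l}/\sqrt2$ can be computed without knowing the input. Lemma 3 applied to parity gives $\Omega(k\sqrt m/\eta)=\Omega(\sqrt N/\gamma^2)$.

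Now suppose that $N<\gamma^{-2}$. Use the second family with
$$k=\min\{\lfloor N/4\rfloor,\lfloor1/(16\gamma^2)\rfloor\}=\Theta(N),$$
padded by repeating examples. Let $w=\sum_j\alpha_jx_j$ be a separator, and merge the coefficients of repeated examples. Put $a=\sum_j\alpha_j$ and $t_i=\frac12\sum_{\sigma,\sigma'}\sigma\alpha_{i,\sigma,\sigma'}$. Then $w_0=a\gamma$ and $w_i=t_i+a\varepsilon s_i$.

Averaging the constraints over $\sigma'$ gives $|w_i|/2<w\cdot h$. With $M=\max_{i\ge1}|w_i|$, we obtain
$$M/2<a\gamma^2+k\varepsilon M\le a\gamma^2+M/4.$$
Hence $M<a\varepsilon$, and $t_i$ has sign $-s_i$. The coefficients therefore reveal $s$.

Apply Lemma 1 to parity, with $\Gamma$ the adjacency matrix of the hypercube, so that $\|\Gamma\|=k$. Flipping $s_i$ changes the $e_i$ coordinate of every example by $2\varepsilon$. The $f$ coordinate of an example depends on only one bit and changes by at most $2\varepsilon$. Thus $\Gamma_j$ is a vertical stack of $k+1$ matrices, each of norm at most $2\varepsilon$, and $\|\Gamma_j\|\le2\varepsilon\sqrt{k+1}$. The resulting bound is $\Omega(\sqrt k/\varepsilon)=\Omega(\sqrt N/\gamma^2)$. ∎

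One might hope to avoid this cost by not returning a classical model. For large training sets, a single output bit is almost as expensive.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for $\gamma\le1/C$, $N\ge\gamma^{-C}$ and $D\ge\gamma^{-2}$. Distinguishing training sets of margin at least $\gamma$ from those with no separator requires $\Omega_\delta(\sqrt N/\gamma^{2-\delta})$ queries.*

*Proof.* Sherstov [14, Theorem 1.1] proved that, for a constant $b=b(\delta)$ and every $k$, there is a DNF formula $F$ on $k$ variables with width at most $b$ and approximate degree $\Omega(k^{1-\delta/2})$.

Use the first family with $\eta=2b\gamma$ and $k=\lfloor1/(4\eta^2)\rfloor$. For each term $\bigwedge_{i\in I}[s_i=\sigma_i]$ of $F$, add the unit vector in the direction of
$$x_*-\frac1{|I|}\sum_{i\in I}\sigma_ie_i.\tag{5}$$
If $s$ satisfies the term, the new constraint contradicts (2). So there is no separator when $F(s)=1$.

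If $F(s)=0$, take $\kappa=1+1/b$. Every term has a false literal, so the inner product of $w^\kappa$ with (5) is at least $\eta-\kappa\eta(1-2/b)\ge\eta/b$. Both vectors have norm at most $\sqrt2$. Hence $w^\kappa$ has margin at least $\eta/(2b)=\gamma$ on the whole training set.

For large $C$, the number of terms is at most $(2k+1)^b\le N/2$. We can therefore take $m=\Theta(N/k)$ and pad with $x_*$. Lemma 3 gives $\Omega(k^{1-\delta/2}\sqrt{N/k}/\eta)=\Omega_\delta(\sqrt N/\gamma^{2-\delta})$. ∎

## IV. Amplitude-encoded quantum perceptron

To match Theorem 1, we avoid rebuilding the weight vector $v$ for each classification. We keep it as the square root of a Gaussian density centred at $v$. This is a coherent state of $D$ oscillators with $O(\|v\|^2)$ quanta, whatever $D$ is. Its quadratures along real vectors commute, so it acts as one classical noisy copy of $v$ that can be tested against every example.

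We express this through a classical machine. A *program* is a randomized procedure of bounded length with no direct access to the data. It has a fixed list of registers, each holding a vector that is initially zero, and three instructions.

- **Shift** adds $\sum_j\beta_jx_j$ to a register, for a chosen $\beta\in\mathbb R^N$.
- **Test** asks whether $v\cdot x_j\le c$, where $v$ is the content of a register. The answer *yes* guarantees $v\cdot x_j\le c+1$, and *no* guarantees $v\cdot x_j\ge c-1$.
- **Read** takes $\beta$ and a declared bound $B\ge\max\{1,\|\sum_i\beta_ix_i\|\}$. It returns all $N$ numbers $x_j\cdot\sum_i\beta_ix_i$, each to within $1$.

Answers obeying these guarantees are *legal*. They may be chosen adversarially, given the data and the past.

Each register has fixed budgets $S,T,H,B\ge1$. They bound, respectively, the total $\|\beta\|_1$ of its shifts, its number of tests, its number of *yes* answers, and its norm at all times. We charge
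$$(S+\sqrt{TH})(B+\sqrt H)\ \text{ per register},\qquad\sqrt N\|\beta\|_1+NB\ \text{ per read}.\tag{6}$$
A program has *cost* at most $W$ if every run with legal answers respects its budgets and declarations and is charged at most $W$.

Our program plays a perceptron against multiplicative weights on the examples, as in Clarkson, Hazan and Woodruff [15]. To refresh the weights only rarely, it uses a hierarchy of time scales. Set
$$R=54\sqrt2/\gamma,\quad r=\min\{\sqrt N,R\},\quad P=\lceil R^2/r^2\rceil,\quad\tau=\ln(10P),\quad\rho=\lceil2\ln(N+1)\rceil.$$
Let $L$ be the least integer with $\rho^{L-1}\ge18r\sqrt\tau$, and put $\Delta_i=16\rho^{L-i}$.

The program runs in phases. A phase starts from $w=\sum_j\alpha_jx_j$ and known numbers $d_j$ satisfying
$$|d_j-(53-w\cdot x_j)|\le1.\tag{7}$$
It builds a correction $u=\sum_j\beta_jx_j$. Define the deficits $\ell_j(u)=d_j-u\cdot x_j$ and the known quantity $G=\sum_j\beta_jd_j$.

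A phase has at most $\rho^{2L}$ rounds. For $0\le i\le L$, divide them into consecutive *level-$i$ blocks* of length $\rho^{2i}$. Let $u_t$ be the value of $u$ at the start of round $t$, and let $\bar u_J$ be its average over a block $J$. For a block $J$ of level $i<L$, put
$$\theta_j^J=\sum_{J'}\frac{\ell_j(\bar u_{J'})}{\Delta_i},\qquad Z^J=1+\sum_je^{\theta_j^J},\qquad p^J_j=\frac{e^{\theta_j^J}}{Z^J}.\tag{8}$$
Here $J'$ ranges over the earlier level-$i$ blocks inside the same level-$(i+1)$ block. When $J$ begins, a fresh register is shifted to $\sum_{J'}\bar u_{J'}/\Delta_i$. It serves a sampler for $p^J$, given by Lemma 5 below with $a_0=\rho^2$ and $k=|J|$.

> **Algorithm 1.** Set $\alpha=0$ and repeat the following phase.
>
> 1. Obtain numbers $d_j$ satisfying (7). Set $\beta=0$ and take a fresh register for $u$.
> 2. If some $d_j>r$, set $\beta_j=d_j$ for one such $j$ and go to step 5.
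> 3. For $t=1,\dots,\rho^{2L}$:
>    - For each $i<L$, take one draw from the sampler of the current level-$i$ block.
>    - For each index $j$ drawn, find an integer $\hat\ell_j\ge0$ with $\hat\ell_j\le\ell_j(u)_+\le\hat\ell_j+3$.
>    - Let $\eta_t$ be the largest $\hat\ell_j$, or $0$ if all draws are blank. Add $\eta_t$ to $\beta_j$ for one index attaining it.
>    - If $G>r^2$, go to step 5. Otherwise shift the register to the new $u$.
> 4. Return $\alpha+\bar\beta$, where $\bar\beta$ averages the values of $\beta$ at the starts of the rounds.
> 5. (*Interruption.*) Set $\alpha\gets\alpha+\beta/2$. If the final values of $G$ in all phases so far sum to more than $R^2$, stop and report that the margin is less than $\gamma$.

**Theorem 3.** *For all $N$, $D$ and $0<\gamma\le1$, there is a quantum algorithm with $\tilde O(\sqrt N/\gamma^2)$ queries that, with probability at least $2/3$, either returns a separator in coefficient form or correctly reports that the margin is less than $\gamma$. If the margin is at least $\gamma$, this separator has margin at least $\gamma/3$. Under the same promise, a separator in explicit form can be found with $\tilde O(\sqrt N/\gamma^2+1/\gamma^3)$ queries.*

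The extra term is absorbed when $N\ge\gamma^{-2}$. We promise no margin for the explicit separator.

The proof rests on three lemmas. The first converts programs into quantum algorithms.

**Lemma 4.** *Suppose that, on some class of training sets, a program has cost at most $W\ge2$ and succeeds with probability at least $9/10$ however legal answers are chosen. Then a quantum algorithm with $O(W\log^2(NW))$ queries succeeds with probability at least $2/3$. On the same event it also outputs, for the final content $v$ of each register, a vector $\tilde v\in\mathbb R^D$ with $|(\tilde v-v)\cdot x_j|\le1$ for all $j$.*

The factor $\sqrt{TH}$ in (6) is the decision tree speedup of Lin and Lin [16] and of Beigi and Taghavi [17]. Reading many values through one phase goes back to Jordan [18], and reusing one state for many tests goes back to shadow tomography [19]. The point of Lemma 4 is that amplitude encoding adds only the factor $B+\sqrt H$.

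The second lemma adapts Hamoudi's method of finding the heaviest entries and then sampling by rejection [20].

**Lemma 5.** *Let a register hold $v$, and let $\theta_j=c_j-v\cdot x_j$ with known $c_j$. Put $Z=1+\sum_je^{\theta_j}$ and $p_j=e^{\theta_j}/Z$. For integers $a_0,k\ge1$, a program can supply $k$ draws, each an index or a blank, using $O(N(a_0+\log k)+k)$ tests and at most $2k$ yes answers. If $\max_j\theta_j\le a_0$, then each draw equals $j$ with probability at least $p_j/15$, conditionally on the past.*

The third shows that an uninterrupted phase corrects every example.

**Lemma 6.** *The probability that a given phase reaches step 4 with $\max_j\ell_j(\bar u)>16$, where $\bar u=\sum_j\bar\beta_jx_j$, is at most $e^{-\tau}$.*

*Proof of Theorem 3.* An update of size $\eta>0$ on example $j$ has $1\le\eta\le\ell_j(u)$. This includes the update in step 2. As in Novikoff's argument [21], it increases $\|u\|^2$ by
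$$2\eta(d_j-\ell_j(u))+\eta^2\le2\eta d_j-\eta^2.$$
Throughout a phase we therefore have
$$\|u\|^2+\sum\eta^2\le2G,\qquad\|\beta\|_1\le2G.\tag{9}$$
At the start of a round $G\le r^2$, so $\|u\|\le\sqrt2\,r$ and $\ell_j(u)\le3r$. Binary search with $O(\log 2r)$ tests finds an integer $n$ with $n-1\le\ell_j(u)_+\le n+2$, and we take $\hat\ell_j=(n-1)_+$.

*Correctness.* Every interrupted phase has $G>r^2$, so at most $P$ phases are started. By Lemma 6 and (7), with probability at least $9/10$ any vector returned in step 4 satisfies
$$(w+\bar u)\cdot x_j\ge(52-d_j)+(d_j-16)=36\qquad\text{for all }j.$$

For $\alpha\ge0$ and $w=\sum_j\alpha_jx_j$, let $\Phi(\alpha)=54\|\alpha\|_1-\|w\|^2/2$. By (7) and (9),
$$\Phi(\alpha+\lambda\beta)-\Phi(\alpha)\ge\lambda G-\lambda^2\|u\|^2/2\ge\lambda(1-\lambda)G\qquad(0\le\lambda\le1).\tag{10}$$
Suppose that the margin is at least $\gamma$. Then $\|\alpha\|_1\le\|w\|/\gamma$, which gives $\Phi\le54^2/(2\gamma^2)=R^2/4$. An interruption raises $\Phi$ by at least $G/4$, so the report in step 5 is never made. By (10) and concavity, the returned coefficients have $\Phi\ge0$. Their weight vector thus has norm at most $108/\gamma$, and its margin is at least $\gamma/3$.

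*Cost of the registers.* We have $\rho^{2L}=\tilde O(r^2)$ and $r\le\sqrt N$. The register for $u$ has $S=2r^2$, $B=2r$ and $T=H=\tilde O(r^2)$. It costs $\tilde O(r^3)$.

For a block of length $k=\rho^{2i}$, we have $\Delta_i=16\rho^L/\sqrt k\ge2\rho r/\sqrt k$. By (9) and Lemma 5, its register has budgets
$$S=\rho r\sqrt k,\qquad B=\rho\sqrt k,\qquad T=\tilde O(N),\qquad H=2k,$$
and costs $\tilde O(\sqrt N\,k)$. Summing over blocks and levels gives $\tilde O(\sqrt N\,r^2)$ per phase. Since $Pr^2\le2R^2$, the total is $\tilde O(\sqrt N R^2)$.

*Cost of step 1.* In the first phase, take $d_j=53$. Later phases occur only if $r^2=N$. For these we use dyadic partial sums, as in continual counting [22].

Let $\alpha^{(n)}$ be the coefficients after $n$ interruptions, let $n^-$ be $n$ with its lowest binary one removed, and put $K=\lceil\log_2P\rceil+1$. At the start of phase $n+1$, read the combination $K(\alpha^{(n)}-\alpha^{(n^-)})$. Adding the results of at most $K$ stored reads and dividing by $K$ gives (7).

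By (9), we may declare $B=K\sum\sqrt G$, summed over the phases in $(n^-,n]$. Each of these has $G>N$, so the read costs at most $2K\sqrt N\sum G$. A phase belongs to at most $K$ such intervals. All reads together therefore cost at most $2K^2\sqrt NR^2$.

Lemma 4 now gives the result for coefficient form. For explicit form, shift one more register to the returned weight vector. It has $S=108/\gamma^2$ and $B=108/\gamma$, and costs $O(\gamma^{-3})$. The vector $\tilde v$ from Lemma 4 satisfies $\tilde v\cdot x_j\ge35$ for all $j$. ∎

## V. Conclusion

The scaling $\sqrt N/\gamma^2$ of the online quantum perceptron can be improved when the examples are bit strings. For real amplitude-encoded examples it can still be attained, in any dimension. In the range of Theorem 1 it cannot be improved by more than logarithmic factors.

Three questions remain. Our algorithm comes from the adversary method, and we have not bounded its gate count or memory. For explicit separators with $N\ll\gamma^{-2}$, we do not have matching bounds. Finally, the simulation relies on the examples being real. Quadratures along complex vectors need not commute, and we do not know whether this increases the cost.

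## Appendix A: Proofs

*Proof of Lemma 1.* Take $U_j^z=I-dd^T$ with $d=|0\rangle-x_j^z$. This reflection maps $|0\rangle$ to $x_j^z$ and is its own inverse. With primes referring to $z'$,
$$U-U'=(x-x')d'^T+d(x-x')^T.$$
Since $\|d\|=\sqrt2$, the matrix with blocks $\Gamma_{zz'}(O_z-O_{z'})$ has norm at most $2\sqrt2\max_j\|\Gamma_j\|$.

Let $a$ be a real unit eigenvector of $\Gamma$ for an eigenvalue of largest modulus, and let $\psi_z$ be the state of the algorithm. The quantity $\sum_{z,z'}\Gamma_{zz'}a_za_{z'}\langle\psi_z,\psi_{z'}\rangle$ starts with modulus $\|\Gamma\|$. For a Boolean output with error $1/3$, it ends with modulus at most $(2\sqrt2/3)\|\Gamma\|$ [7]. A query lowers $\langle\psi_z,\psi_{z'}\rangle$ by $\langle O_z\psi_z,(O_z-O_{z'})\psi_{z'}\rangle$, so it changes the quantity by at most $2\sqrt2\max_j\|\Gamma_j\|$. ∎

*Proof of Lemma 2.* We follow [11]. Let $Q_X=\begin{pmatrix}0&O^\dagger\\O&0\end{pmatrix}\otimes I$, a Hermitian unitary that costs two queries. Because $x_j$ is real,
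$$F\cdot x_j=\langle\bar F|U_j|0\rangle=\langle0|U_j^\dagger|F\rangle.$$
Collecting the terms (1) in a direct sum or integral therefore gives
$$1-\langle\psi_X,\psi_{X'}\rangle=\langle a_X,(Q_X-Q_{X'})b_{X'}\rangle,\qquad\|a_X\|^2+\|b_X\|^2\le\omega.$$
Put $z_X=\frac12[(Q_Xa_X+b_X)\oplus(a_X-Q_Xb_X)]$, so that $\|z_X\|^2\le\omega/2$. Expanding, and using that the left side above is a Hermitian kernel, gives
$$\langle z_X,z_{X'}\rangle-\langle Q_Xz_X,Q_{X'}z_{X'}\rangle=1-\langle\psi_X,\psi_{X'}\rangle.$$
Thus, for a fixed unit vector $\chi$, the families $\chi\oplus Q_Xz_X$ and $\psi_X\oplus z_X$ have the same inner products. On a large enough space, one data-independent unitary $V$ maps the first family to the second.

Start from $n^{-1/2}(\chi\oplus\dots\oplus\chi\oplus z_X)$, with $n$ copies of $\chi$. For each copy in turn, apply $Q_X$ to the last summand, and then $V$ to that copy and the last summand. This replaces every $\chi$ by $\psi_X$ and restores $z_X$. Omitting $z_X$ from both ends causes an error of at most $2\|z_X\|/\sqrt n$, so $n=O(1+\omega)$ suffices. ∎

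*Proof of Lemma 3.* Let $A$ attain $\mathrm{ADV}^\pm(F)$, and let $E$ be the projector onto the uniform vector in $\mathbb R^m$. Define
$$\Gamma=\sum_{s,s'}A_{ss'}\,|s\rangle\langle s'|\otimes\bigotimes_{i=1}^k\begin{cases}I&s_i=s_i',\\E&s_i\ne s_i'.\end{cases}$$
Restricting to uniform vectors shows that $\|\Gamma\|\ge\|A\|$.

Input-independent examples have $\Gamma_j=0$. For $j=(i,\sigma,l)$, let $\Pi$ project onto the inputs with $(s_i,c_i)=(\sigma,l)$. The example $x_j$ takes two values, at distance $O(\eta)$ from each other, so
$$\|\Gamma_j\|=O(\eta)\,\|\Pi\Gamma-\Gamma\Pi\|=O(\eta)\,\|\Pi\Gamma(I-\Pi)\|.$$
In $\Pi\Gamma(I-\Pi)$ only entries with $s_i=\sigma=-s_i'$ survive. Its $i$th tensor factor is $|l\rangle\langle l|E$, of norm $1/\sqrt m$.

Diagonalize $E$ in the other factors. What remains is a direct sum of matrices, each obtained from the $(\sigma,-\sigma)$ corner of $A$ by keeping the entries where $s$ and $s'$ agree on a given set of coordinates. This operation selects diagonal blocks, so each has norm at most $1$. Hence $\|\Gamma_j\|=O(\eta/\sqrt m)$, and Lemma 1 applies. ∎

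*Proof of Lemma 4.* We answer the instructions with a particular kind of noise, and apply Lemma 2 to the square root of the resulting distribution.

**A noisy run.** Let $\Lambda=C\log(NW)$ for a large constant $C$. Give each register one independent vector $g\sim\mathcal N(0,I_D)$, fixed for the whole run, and put $q=\Lambda v+g$. Answer a test *yes* if $q\cdot x_j+\zeta\le\Lambda c$, where $\zeta$ is a fresh standard logistic variable. Answer a read with error $\xi/\Lambda$, where $\xi\sim\mathcal N(0,I_N)$ is fresh.

Make the program halt rather than exceed $S$, $T$ or the total charge $W$. Also make it halt as soon as a register has given more than $H$ yes answers. This does not affect runs with legal answers.

There are at most $NW+W^2+W$ variables $g\cdot x_j$, $\zeta$ and $\xi_j$. All have modulus at most $\Lambda/2$, except on an event of probability at most $1/(100W^2)$. Clipping them at $\Lambda/2$ would give legal answers. So, with probability at least $0.89$, the noisy run succeeds and $\tilde v=q/\Lambda$ has the required property.

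On the exceptional event we still have $\|v\|\le S\le W$. Hence $\mathbb E\max\|v\|^2\le2B^2$ for each register. Likewise, the vectors $u$ that are read always satisfy $\sum N\|u\|^2/B\le W^2$, so $\mathbb E\sum N\|u\|^2/B\le2W$.

Now absorb $\Lambda$ into the coefficients, thresholds and read results, so that $q=v+g$ and reads have unit noise. This multiplies $S$ and $B$ by $\Lambda$, and the cost by at most $\Lambda^2$.

**The states.** Let the transcript $h$ consist of the random tape and the answers so far. It determines the next instruction independently of the oracle $X$. Pad all runs to equal length.

Let $\psi_X^t$ be the square root of the joint density of $h$ and all the vectors $q$ after $t$ instructions. The reference measure is the law of the tape, counting or Lebesgue measure on the answers, and the standard Gaussian measure $\mu$ on the vectors $q$. Then $\psi_X^0=1$, and measuring the final state reproduces the noisy run.

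It suffices to write each decrement $\langle\psi_X^t,\psi_{X'}^t\rangle-\langle\psi_X^{t+1},\psi_{X'}^{t+1}\rangle$ in the form (1), with total weight $O(\Lambda^2W)$. We do this for each fixed $h$ and then integrate over $h$. An integral against $\psi_X^2$ is an expectation over the noisy run.

Write $\sigma(z)=1/(1+e^{-z})$ and fix a register. For fixed $h$, the dependence of $\psi_X^2$ on its vector $q$ is
$$e^{q\cdot v-\|v\|^2/2}\prod_n\sigma(\pm z_n),\qquad z_n=c_n-(q-v+v_n)\cdot x_{j_n}.$$
The product runs over the register's past tests, $v_n$ was its content at test $n$, and the sign is $+$ for *yes*. Differentiating in $q$ gives
$$\nabla\psi_X=\tfrac12(v+M)\psi_X,\qquad M=\sum_n\big(\sigma(z_n)-\mathbf 1[\text{test }n\text{ gave yes}]\big)x_{j_n}.\tag{A1}$$

Conditionally on the vectors $g$ and the past, test $n$ gives *yes* with probability $\sigma(z_n)$. So $M$ is a martingale, and $\mathbb E\|M\|^2\le\mathbb E\sum_n\sigma(z_n)\le H+1$. Let $Y_t=1+\|v\|^2+\|M\|^2$ at time $t$, and let $\lambda=B+\sqrt H$. Doob's inequality gives
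$$\mathbb E\max_tY_t=O(\lambda^2).\tag{A2}$$

We also use Gaussian integration by parts,
$$\int(q\cdot d)\,\Psi\,d\mu=\int d\cdot\nabla\Psi\,d\mu.\tag{A3}$$
It applies below because, for fixed $h$, the functions are smooth, and they and their gradients grow at most exponentially.

**Shifts.** Let $a=\sum_j\beta_jx_j$ and $a'=\sum_j\beta_jx_j'$. Perform the shift gradually:
$$\psi_{X,s}(q)=\psi_X(q-sa)\,e^{s\,q\cdot a/2-s^2\|a\|^2/4},\qquad0\le s\le1.$$
Then $\partial_s\psi_{X,s}=\frac12(q\cdot a)\psi_{X,s}-a\cdot\nabla\psi_{X,s}$. By (A3),
$$\frac d{ds}\int\psi_{X,s}\psi_{X',s}\,d\mu=\frac12\int(a-a')\cdot\big(\psi_{X,s}\nabla\psi_{X',s}-\psi_{X',s}\nabla\psi_{X,s}\big)\,d\mu.$$
Since $a-a'=\sum_j\beta_j(x_j-x_j')$, this has the form (1), with
$$f=\sqrt{\lambda|\beta_j|}\,\psi,\qquad F=\pm\tfrac12\sqrt{|\beta_j|/\lambda}\,\nabla\psi.$$
Formula (A1) holds along the path with $v+sa$ in place of $v$, and $\|v+sa\|$ is largest at an endpoint. So all shifts of the register together have weight $O(S(\lambda+\mathbb E\max_tY_t/\lambda))=O(S\lambda)$.

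**Tests.** Put $z=c-q\cdot x_j$ and $z'=c-q\cdot x'_j$. Let $r_1=\sqrt\sigma$ and $r_2=1-\sqrt{1-\sigma}$. The decrement is
$$\frac12\sum_{b=1,2}\int\psi_X\psi_{X'}\,\big(r_b(z)-r_b(z')\big)^2\,d\mu.$$
The derivatives $\dot r_1=\frac12\sqrt\sigma(1-\sigma)$ and $\dot r_2=\frac12\sigma\sqrt{1-\sigma}$ are Schwartz functions. Both $r_b^2$ and $\dot r_b^2$ are at most $\sigma$. Writing $\dot r_b(z)=\int k_b(\nu)e^{i\nu z}d\nu$, we have
$$\big(r_b(z)-r_b(z')\big)^2=(z-z')\int_0^1\!\!\int k_b(\nu)\big(r_b(z)-r_b(z')\big)e^{i\nu sz}e^{i\nu(1-s)z'}\,d\nu\,ds.$$

Set $\epsilon=\sqrt{H/T}$, and split
$$r_b(z)-r_b(z')=\frac{r_b(z)}{\sqrt\epsilon}\cdot\sqrt\epsilon-\sqrt\epsilon\cdot\frac{r_b(z')}{\sqrt\epsilon}.$$
The double integral becomes an integral of products $\varphi(z)\tilde\varphi(z')$ against $|k_b(\nu)|\,d\nu\,ds$. Since $\int(1+\nu^2)|k_b(\nu)|\,d\nu<\infty$,
$$\int\big(|\varphi|^2+|\dot\varphi|^2+|\tilde\varphi|^2+|\dot{\tilde\varphi}|^2\big)(z)=O\big(\epsilon+\sigma(z)/\epsilon\big).\tag{A4}$$

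Now $z-z'=-q\cdot(x_j-x_j')$. By (A3), each product contributes
$$-\frac12\int(x_j-x_j')\cdot\nabla\Big[\big(\psi_X\varphi(z)\big)\big(\psi_{X'}\tilde\varphi(z')\big)\Big]\,d\mu.$$
The product rule gives two terms of the form (1). In each, multiply the undifferentiated factor by $\sqrt\lambda$ and divide the differentiated one by $\sqrt\lambda$. By (A1), (A4) and $\|\nabla z\|=1$, the weight is
$$O\Big(\mathbb E\big[(\epsilon+\sigma(z)/\epsilon)(\lambda+Y_t/\lambda)\big]\Big).$$
The value $Y_t$ is determined before the test is answered, so we may replace $\sigma(z)$ by the indicator of *yes*. There are at most $T$ tests and $H+1$ yes answers. By (A2), all tests of the register together have weight $O((\epsilon T+H/\epsilon)\lambda)=O(\sqrt{TH}\,\lambda)$.

**Reads.** Let $u=\sum_i\beta_ix_i$ and $m=(x_j\cdot u)_j$, and define $m'$ in the same way for $X'$. The read multiplies the overlap by $e^{-\|m-m'\|^2/8}$. For an auxiliary $\xi\sim\mathcal N(0,I_N)$,
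$$1-e^{-\|m-m'\|^2/8}=-\frac i2\,\mathbb E_\xi\int_0^1e^{is\xi\cdot m/2}\,e^{-is\xi\cdot m'/2}\;\xi\cdot(m-m')\,ds,$$
and
$$\xi\cdot(m-m')=\sum_j\xi_j\,u\cdot(x_j-x_j')+\sum_l\beta_l\Big(\sum_j\xi_jx_j'\Big)\cdot(x_l-x_l').$$
Each phase has modulus one and depends on only one oracle, so the decrement has the form (1).

In the first sum, divide the vector factor by $\sqrt B$ and multiply the scalar factor by $\sqrt B$. In the second, do the same with $N^{1/4}$, split $|\beta_l|$ evenly between the factors, and use $\mathbb E_\xi\|\sum_j\xi_jx_j\|^2=N$. The weight is
$$O\Big(\mathbb E\big[N(B+\|u\|^2/B)+\sqrt N\|\beta\|_1\big]\Big).$$

The three kinds of weight sum to at most a constant times the rescaled cost, which is $O(\Lambda^2W)$. Lemma 2 prepares the final state within $1/20$. Measuring it succeeds with probability at least $0.89-0.1>2/3$. ∎

*Proof of Lemma 5.* A test can ask whether $\theta_j\ge a$. The answer *yes* implies $\theta_j\ge a-1$, and *no* implies $\theta_j\le a+1$.

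For $a=a_0,a_0-1,\dots,-\lceil\ln k\rceil$, ask this question for every unmarked $j$. On *yes*, mark $j$ and set $b_j=a+2$. Stop at once if $k$ indices are marked. Let $a_*$ be the last value of $a$, and set $b_j=a_*+2$ for the unmarked indices. Put $\bar Z=1+\sum_je^{b_j}$.

A draw consists of at most $\lceil e^4(1+N/k)\rceil$ trials. With probability $1/\bar Z$, a trial returns a blank. With probability $e^{b_j}/\bar Z$, it selects $j$, samples a standard exponential variable $E$, and asks whether $\theta_j\ge b_j-E$. On *yes* it returns $j$. If no trial returns, the draw is blank. The bounds on tests and yes answers follow directly.

Suppose that $\max_j\theta_j\le a_0$. Then $\theta_j\le b_j$ for all $j$, and $b_j\le\theta_j+3$ for marked $j$. Moreover $Z\ge ke^{a_*-1}$, because either $k$ indices are marked or $e^{a_*}\le1/k$. Hence $\bar Z\le e^3Z(1+N/k)$.

When a trial selects $j$, the answer must be *yes* if $E>b_j-\theta_j+1$, and must be *no* if $E<b_j-\theta_j-1$. So, given any past, a trial returns $j$ with probability at least $e^{\theta_j-1}/\bar Z$. It returns something with probability between $Z/(e\bar Z)$ and $eZ/\bar Z$.

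By the lower bound, some trial returns with probability at least $1-1/e>1/2$. By the upper bound, the expected number of trials is then at least $\bar Z/(2eZ)$. The draw therefore equals $j$ with probability at least $p_j/(2e^2)\ge p_j/15$. ∎

*Proof of Lemma 6.* Set $\eta_t=0$ for rounds that are not reached, and let $\mathbb E_t$ condition on the history before round $t$. We have $0\le\eta_t^2\le9r^2$, and $e^{-y}\le1-y/2$ on $[0,1]$. It follows that
$$\exp\sum_t\Big(\frac{\mathbb E_t\eta_t^2}{18r^2}-\frac{\eta_t^2}{9r^2}\Big)$$
has expectation at most $1$. Except with probability $e^{-\tau}$, we thus have $\sum_t\mathbb E_t\eta_t^2\le2\sum_t\eta_t^2+18r^2\tau$. If the phase also reaches step 4, then (9) and $\tau\ge2$ give
$$\sum_t\mathbb E_t\eta_t^2\le20r^2\tau.\tag{A5}$$

Assume that the phase reaches step 4 and that (A5) holds. We show by induction on $i$ that every level-$i$ block $J$ has $\max_j\ell_j(\bar u_J)\le\Delta_i$. For $i=0$ this follows from $3r\le\Delta_0$.

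Suppose that it holds at a level $i<L$, and let $J$ be a block of that level. Then $\theta_j^J\le\rho^2$, so Lemma 5 applies. Drawing $j$ in round $t$ forces $\eta_t\ge\ell_j(u_t)-3$. For $t\in J$, therefore,
$$\mathbb E_t\eta_t^2\ge\frac1{15}\sum_jp_j^J\,(\ell_j(u_t)-3)_+^2.$$
Convexity, the Cauchy–Schwarz inequality and (A5) now give
$$\sum_jp_j^J\,\ell_j(\bar u_J)_+\le3+\sqrt{300r^2\tau/\rho^{2i}}\le3+\rho^{L-1-i}\le\frac{\Delta_i}{4\rho}.$$

Including $J$ in the sum (8) adds $\ell_j(\bar u_J)/\Delta_i\le1$ to $\theta_j$. Since $e^y\le1+2y_+$ for $y\le1$, this multiplies $Z$ by at most $1+1/(2\rho)$. A block $I$ of level $i+1$ starts with $Z=N+1$ and contains $\rho^2$ blocks of level $i$. After all of them are included,
$$\frac{\rho^2\,\ell_j(\bar u_I)}{\Delta_i}\le\ln Z\le\ln(N+1)+\frac\rho2\le\rho.$$
Hence $\ell_j(\bar u_I)\le\Delta_{i+1}$, which completes the induction. The level-$L$ block is the whole phase, and $\Delta_L=16$. ∎
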